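\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks]{hyperref}
\newcommand{\F}{\mathbb{F}}
\newcommand{\comp}{\operatorname{comp}}

\begin{document}
\title{Testing Higher-order Clusterability on Graphs: Constant Time or Linearly Many Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Higher-order Clusterability: Constant Time or Linearly Many Queries}
\institute{}
\maketitle

\begin{abstract}
Higher-order clustering groups the vertices of a network by the cliques they share. Li, Yang and Li posed the problem of testing whether a bounded-degree graph splits into $k$ such clusters of internal conductance $\psi$, or is $\epsilon$-far from doing so. They gave an $\widetilde O(\sqrt n)$-time algorithm for triangles and an $\Omega(\sqrt n)$ lower bound. This paper shows that, in every dimension, the complexity is decided by the ratio of $\psi$ to $\epsilon$. First, $\Omega(n)$ queries are needed when $\epsilon\le c\psi$, so the earlier guarantee cannot hold without a conductance gap. Then, a graph with few clique-connected components is shown to be $\epsilon$-close to a single cluster of conductance $c\epsilon$. Finally, this yields a tester that rejects at conductance $c\epsilon$ and runs in time $O(\epsilon^{-1}\log(2/\epsilon))$, independent of $n$, $k$ and $\psi$. The earlier analysis rejects only at conductance $O(\epsilon^4\psi^2/\log n)$. The threshold $c\epsilon$ is optimal up to a constant factor for testers with $o(\sqrt n)$ queries.
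\end{abstract}

\section{Introduction}
\subsection{Motivation}
Communities in a network are often better described by triangles and larger cliques than by single edges. Clustering by cliques is expensive, so one would like to know beforehand whether good clusters exist. Li, Yang and Li~\cite{LYL} made this a property testing problem. A graph is clusterable in dimension $d$ if it has a partition into at most $k$ parts whose faces, in each dimension below $d$, have internal conductance at least $\psi_{in}$ and external conductance at most $\psi_{out}$.

Their main result~\cite[Theorems 4 and 5]{LYL} is a tester for $d=2$ with running time $\widetilde O(\sqrt n\,k^7\psi_{in}^{-2}\epsilon^{-5})$. It is stated with the same conductance $\psi_{in}$ on the accepting and rejecting sides. The soundness lemma in their appendix, however, concerns only graphs that are $\epsilon$-far from internal conductance $\psi^*=O(\epsilon^4\psi_{in}^2/\log n)$. We call $\psi^*$ the \emph{rejection threshold}.

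This paper treats both readings. With their threshold, and even with the much larger threshold $\psi^*=c\epsilon$, the problem can be solved in constant time in every dimension. With $\psi^*=\psi_{in}$ and small $\epsilon$, no sublinear tester exists.

\subsection{Related Work}
\textbf{Previous work on higher-order clusters.}
Motif conductance was developed in~\cite{BGL,TPM}. The clusters of~\cite{LYL} are based on the colorful expanders of Kaufman and Mass~\cite{KM}. The journal version~\cite{LYLj} adds a baseline that runs an ordinary cluster tester on a clique dual graph, and its announced bounds are again of order $\sqrt n$. We also work with a dual graph. Our comments on particular statements refer to the arXiv version~\cite{LYL}.

\medskip\noindent
\textbf{Previous work on testing expansion and clusterability.}
For ordinary graphs, Czumaj, Peng and Sohler~\cite{CPS} use $\widetilde O(\sqrt n)$ queries at threshold $O(\epsilon^4\psi_{in}^2/\log n)$. Chiplunkar et al.~\cite{CKKMP} reach threshold $\Theta(\mu\epsilon^2\psi_{in}^2/k^2)$ with $n^{1/2+O(\mu)}$ queries. For $k=1$, the threshold $\Theta(\mu\psi_{in}^2)$ is attainable at that cost~\cite{KS,NS}.

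Goldreich and Ron~\cite{GR} proved an $\Omega(\sqrt n)$ lower bound, and~\cite{CKKMP} raised it to $n^{1/2+\Omega(\psi^*)}$. Recently, Peng and Shen~\cite{PS} and Melissaris~\cite{Mel} proved bounds of the latter form for large induced expanders and for componentwise expansion. The paper~\cite{PS} also has a linear bound for a problem without a distance promise. Its hard instances differ in only $O(1)$ edges, so it does not apply to property testers.

\medskip\noindent
\textbf{Sources of the techniques.}
Our lower bound combines the parity constraints of Bogdanov, Obata and Trevisan~\cite{BOT} with Feige's idea of encoding an assignment as a bisection of the literals~\cite{Feige}. Our tester is the component estimator of Chazelle, Rubinfeld and Trevisan~\cite{CRT}, with a random cutoff as in~\cite{BKM}, run on the dual graph. Repairing a graph by inserting an expander appears in~\cite{CS,CPS}. Krivelevich, Reichman and Samotij~\cite{KRS} cut a connected graph into small connected pieces to study its expansion after random edges are added. The additional difficulty here is that cliques can be created and destroyed only through their edges.

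\subsection{Contributions}
Below, $c>0$ depends only on the dimension and the degree bound. The lower bounds assume a sufficiently large constant degree bound and that $\psi_{in}$ is at most a suitable constant.
\begin{enumerate}
\item A tester for every dimension with running time $O(\epsilon^{-1}\log(2/\epsilon))$. It has rejection threshold $c\epsilon$ and allows $\psi_{out}$ up to $c\epsilon$ (Theorems~\ref{thm:correct} and~\ref{thm:time}).
\item A repair theorem for clique complexes, which gives the soundness of the tester. For triangles the repair keeps the degree bound, provided it is at least $25$. In higher dimensions the degree may grow to a larger constant, which the distance defined in~\cite{LYL} allows (Theorem~\ref{thm:repair}).
\item An $\Omega(n)$ lower bound when $\epsilon\le c\psi_{in}$, even for $\psi^*=0.9\psi_{in}$. It holds for all fixed $k$ and $d$, including ordinary expansion testing (Theorem~\ref{thm:linear}).
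\item An $\Omega(\sqrt n)$ lower bound for every threshold $\psi^*\ge\epsilon/c$, so the threshold of the tester has the best possible order (Theorem~\ref{thm:sqrt}).
\end{enumerate}

\subsection{Organization of the paper}
Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:lb} compares clusters with the dual graph and proves the lower bounds. Section~\ref{sec:alg} contains the tester and its analysis, and Section~\ref{sec:sum} lists what remains open. All lemmas are proved in the appendix.

\section{Preliminary and Problem Statement}\label{sec:pre}
\subsection{Higher-order clusters on bounded-degree graphs}
Fix integers $\Delta\ge d\ge1$ and put $M=\binom{\Delta}{d}$. Unless stated otherwise, hidden constants depend only on $d$ and $\Delta$. The input is a simple graph $G=(V,E)$ with $n$ vertices and maximum degree at most $\Delta$. A query $(v,i)$ returns the $i$th neighbor of $v$, if there is one.

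An \emph{$r$-face} is a clique on $r+1$ vertices, and $X_r=X_r(G)$ is the set of $r$-faces. The $d$-faces are called \emph{cells}, and their number is $N\le Mn$. Let $\deg_d(\sigma)$ be the number of cells containing $\sigma$. The \emph{weight} of $S\subseteq X_r$ is
\[
w(S)=\binom{d+1}{r+1}^{-1}\sum_{\sigma\in S}\deg_d(\sigma).
\]
Thus each cell contributes the fraction of its $r$-faces that lie in $S$, and the norm $\|S\|_d$ of~\cite{LYL} equals $w(S)/N$. For disjoint $S,S'\subseteq X_r$, let $\F(S,S')$ be the set of $(r+1)$-faces that contain a member of each.

\begin{definition}[\cite{LYL}]\label{def:cluster}
A \emph{$d$-dimension $(k,\psi_{in},\psi_{out})$-cluster} is a partition $P_1,\dots,P_h$ of $V$ with $h\le k$ such that, for all $i$ and all $0\le r<d$, the set $C=X_r(G[P_i])$ satisfies
\begin{align}
w(\F(S,C\setminus S))&\ge\psi_{in}\,w(S)\quad\text{for all }S\subseteq C\text{ with }w(S)\le w(C)/2,\label{eq:in}\\
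w(\F(C,X_r\setminus C))&\le\psi_{out}\min\{w(C),w(X_r\setminus C)\}.\label{eq:out}
\end{align}
A graph with such a partition is \emph{$(k,\psi_{in},\psi_{out})$-clusterable}.
\end{definition}
This is the definition of~\cite{LYL} with denominators cleared. \emph{Outliers}, meaning vertices and edges that lie in no cell, have weight zero. Remark~\ref{rem:outliers} shows that the results also hold if outliers are forbidden.

We often view $S\subseteq X_r$ as a coloring, with $S$ red and $X_r\setminus S$ blue. A subgraph is \emph{mixed} if it contains $r$-faces of both colors. The \emph{cost} of a cell is the fraction of its $(r+1)$-faces that are mixed, so the total cost is $w(\F(S,X_r\setminus S))$. Any two $r$-faces of a clique are linked by exchanges of single vertices. Hence every mixed clique has a mixed $(r+1)$-face. Such a face adds at least $\theta=2^{-d-1}$ to the cost of each cell containing it.

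\subsection{Testing with a rejection threshold}
As in~\cite{LYL}, $G$ is \emph{$\epsilon$-far} from a property if no set of at most $\epsilon\Delta n$ edge insertions and deletions gives it the property. In the \emph{degree-preserving} variant~\cite{CPS}, the edited graph must also have maximum degree at most $\Delta$. A tester for this variant has to reject more graphs. Our lower bounds allow edited graphs of any degree, so they hold in both models.

\begin{definition}\label{def:test}
Let $0<\psi^*\le\psi_{in}$ and $0<\epsilon\le1$. A \emph{tester with rejection threshold $\psi^*$} must, with probability at least $2/3$,
\begin{itemize}
\item accept if $G$ is $(k,\psi_{in},\psi_{out})$-clusterable;
\item reject if $G$ is $\epsilon$-far from being $(k,\psi^*,\psi_{out})$-clusterable.
\end{itemize}
\end{definition}
The problem stated in~\cite{LYL} has $\psi^*=\psi_{in}$ and $\psi_{out}=O(\epsilon^4\psi_{in}^2/\log n)$.

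\section{Analysis of the Dual Graph and Lower Bound}\label{sec:lb}
\subsection{Compatibility of clusters with the dual graph}
The \emph{dual graph} $D(G)$ has the cells as nodes, and two cells are adjacent if they share $d$ vertices. Its degree is $O(1)$. Let $\comp(G)$ be its number of connected components.

For a node set $S$ in a graph $H$, let $\partial S$ be the set of edges leaving $S$. We say that $H$ has \emph{edge expansion} $\eta$ if $|\partial S|\ge\eta\min\{|S|,|V(H)\setminus S|\}$ for all $S$. Graphs with maximum degree $3$ and edge expansion $\Omega(1)$ exist on any number of nodes: take a random cubic graph~\cite{Bol}, and subdivide one edge if the order is odd.

\begin{lemma}\label{lem:few}
If $G$ is $(k,\psi_{in},\psi_{out})$-clusterable with $\psi_{in}>0$, then $\comp(G)\le k+\binom{d+1}{2}\psi_{out}N$. (See Appendix~\ref{app:few}.)
\end{lemma}

\begin{lemma}\label{lem:dual}
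If $G$ has degree $O(1)$ and $D(G)$ has edge expansion $\eta\in(0,1]$, then $G$ is $(1,\Omega(\eta),0)$-clusterable. (See Appendix~\ref{app:dual}.)
\end{lemma}

Expansion of the dual graph will be obtained from a small, well spread set of cells.

\begin{definition}
A node set $Q$ in a graph $H$ is \emph{$L$-dense} if $|S|\le L(|S\cap Q|+|\partial S|)$ for every node set $S$.
\end{definition}

\begin{lemma}\label{lem:dense}
Let $H$ and $H'$ have degree $O(1)$, and let $L\ge1$. (See Appendix~\ref{app:dense}.)
\begin{enumerate}
\item[(a)] If $H$ has $g$ components, its nodes can be partitioned into at most $g+|V(H)|/L$ connected sets of size $O(L)$. Choosing one node from each set gives an $O(L)$-dense set.
\item[(b)] Let $Q$ be $L$-dense in $H$, and let $H$ and $H'$ induce the same graph on their common nodes. Call a node of $H'$ \emph{special} if it lies in $Q$, is not a node of $H$, or has an $H$-neighbor that is not a node of $H'$. If every special node is within $H'$-distance $O(1)$ of a set $Q'$, then $Q'$ is $O(L)$-dense in $H'$.
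\item[(c)] Let $Q$ be $L$-dense in $H$. Let $J$ be a multigraph on $Q$ with degree at most $3$ and edge expansion $\Omega(1)$, whose adjacent nodes are at $H$-distance $O(1)$. Then $H$ has edge expansion $\Omega(1/L)$.
\end{enumerate}
\end{lemma}

\subsection{Lower bound without a conductance gap}
\textbf{The base graph.}
Let $m$ be a multiple of $4$. Cut each of $t$ permutations of $[m]$ into consecutive \emph{blocks} of four variables, and let $b$ assign a bit $b_f$ to each block $f$. The bipartite graph $\Gamma_b$ has $2m$ \emph{literals} $(i,a)\in[m]\times\{0,1\}$. For each block $f=(i_1,\dots,i_4)$ it also has eight \emph{centers} $(f,a_1,a_2,a_3)$. Such a center is adjacent to $(i_1,a_1),\dots,(i_4,a_4)$, where $a_4=b_f+a_1+a_2+a_3\bmod2$. There are $2tm$ centers of degree $4$, and each literal has degree $4t$.

In the \emph{planted} distribution, $b_f=1+\sum_{i\in f}\xi_i\bmod2$ for a uniform $\xi\in\{0,1\}^m$.

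\begin{lemma}\label{lem:base}
There are absolute constants $t$ and $\rho>0$ such that, for all large $m$, some choice of permutations has the following properties. (See Appendix~\ref{app:base}.)
\begin{enumerate}
\item[(a)] For uniform $b$, with probability at least $0.9$, every node set $W$ of $\Gamma_b$ containing $s\le m$ literals has $|\partial W|\ge2.45\,ts$.
\item[(b)] For every planted $b$, some node set $W$ containing exactly $m$ literals has $|\partial W|=2tm$.
\item[(c)] Any set of at most $\rho m$ bits of a planted $b$ is uniformly distributed.
\end{enumerate}
\end{lemma}

\noindent\textbf{Raising the dimension.}
The gap between $2.45$ and $2$ is small, so the passage to dimension $d$ must preserve cuts almost exactly.

A \emph{joint} consists of two disjoint cells, its \emph{sockets}, together with all edges between them. Its \emph{proper cells} are those that meet both sockets. Let $\kappa_r$ be the least total cost of the proper cells over all colorings of $r$-faces in which one socket is red and the other is blue. Such a coloring has a mixed $(r+1)$-face, and this face meets both sockets. Hence $\kappa=\min_{0\le r<d}\kappa_r$ is positive. It depends only on $d$.

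Fix an integer $\beta\ge4t(d+1)$ with $(\beta-d)\theta\ge10\kappa t$. A \emph{band} of length $\ell$ has vertices $1,\dots,\ell$, two of which are adjacent if they differ by at most $\beta$. Build $H_b$ from $\Gamma_b$ as follows.
\begin{itemize}
\item Replace each literal by a band of length $\ell\ge\beta+1$, and each center by a band of length $\beta+1$.
\item Replace each edge by a joint with one socket in each of the two bands. All sockets are pairwise vertex-disjoint.
\end{itemize}
The maximum degree is at most $\Delta_0=2\beta+d+1$. Since the sockets are disjoint, every clique lies in a band or in a joint.

A literal's band reserves four sockets for each block that contains its variable. They are assigned to the four adjacent centers of that block in lexicographic order. Each sorted adjacency list of $H_b$ therefore depends on at most one bit of $b$.

Let $\Lambda$ be the number of cells in a literal's band. It grows by the constant $\binom{\beta}{d}$ when $\ell$ grows by one. So for every small enough $\psi>0$ we can choose $\ell$ with
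\begin{equation}\label{eq:tune}
\psi\le2.4\,\kappa t/\Lambda\le1.01\,\psi.
\end{equation}
Then $H_b$ has $\Theta(\Lambda m)=\Theta(m/\psi)$ vertices.

\begin{lemma}\label{lem:yes}
If $\psi$ is small enough in terms of $d$, and $\Gamma_b$ satisfies the inequalities of Lemma~\ref{lem:base}(a), then $H_b$ is $(1,\psi,0)$-clusterable. (See Appendix~\ref{app:yes}.)
\end{lemma}

The next lemma shows that a few edits cannot hide a sparse cut, even if they create vertices of large degree.

\begin{lemma}\label{lem:edits}
Let $G$ be a disjoint union of $p$ graphs of equal order, called \emph{parts}, with every vertex in a cell. Let $\psi^*\le1$, and let $\epsilon/\psi^*$ be at most a small enough constant. Suppose $G$ is not $\epsilon$-far from being $(k,\psi^*,\psi_{out})$-clusterable. Then $p<2k$. If $p=k$, there is a part $U$ such that, for every $r<d$, every coloring of the $r$-faces of $U$ has total cost at least
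\[
\psi^*\min\{w(\mathrm{red}),w(\mathrm{blue})\}-O(\epsilon n/k).
\]
(See Appendix~\ref{app:edits}.)
\end{lemma}

\begin{theorem}\label{thm:linear}
For every $d\ge1$ and $\Delta\ge\Delta_0(d)$ there are $c,\psi_0>0$ with the following property. Let $k\ge1$, $\psi_{out}\ge0$, $0<\psi_{in}\le\psi_0$ and $\epsilon\le c\psi_{in}$. Every tester with rejection threshold $\psi^*\ge0.9\psi_{in}$ makes $\Omega(\psi_{in}n/k)$ queries, for infinitely many $n$.
\end{theorem}
\begin{proof}
Put $\psi=\psi_{in}$, and let $G_b$ consist of $k$ disjoint copies of $H_b$. For uniform $b$, Lemma~\ref{lem:yes} shows that $G_b$ is $(k,\psi,0)$-clusterable with probability at least $0.9$. So the tester accepts with probability at least $0.6$.

Let $b$ be planted. Take $W$ from Lemma~\ref{lem:base}(b), and take $r$ with $\kappa_r=\kappa$. In a copy of $H_b$, color the $r$-faces in the bands of $W$ red and those in the other bands blue. Color each joint of $\partial W$ optimally, and give every other joint the color of its sockets. Both colors have weight at least $\Lambda m$. By~\eqref{eq:tune}, the total cost is $2tm\kappa\le0.85\psi\Lambda m$.

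If $G_b$ were not $\epsilon$-far, Lemma~\ref{lem:edits} would give
\[
0.85\psi\Lambda m\ge0.9\psi\Lambda m-O(\epsilon\Lambda m),
\]
which is false for small $c$. So the tester accepts with probability at most $1/3$.

A tester with at most $\rho m$ queries can be simulated by adaptively reading at most $\rho m$ bits of $b$. By Lemma~\ref{lem:base}(c), each new bit is uniform given the earlier ones, under both distributions. The two acceptance probabilities would then be equal. Hence more than $\rho m=\Omega(\psi n/k)$ queries are needed. \qed
\end{proof}

\subsection{Lower bound for an arbitrary gap}
\begin{theorem}\label{thm:sqrt}
For every $d\ge1$ and $\Delta\ge4d+3$ there are $c,\psi_0>0$ with the following property. Let $k\ge1$, $\psi_{out}\ge0$ and $\epsilon/c\le\psi^*\le\psi_{in}\le\psi_0$. Every tester with rejection threshold $\psi^*$ makes $\Omega(\sqrt{n/k})$ queries, for infinitely many $n$.
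\end{theorem}
\begin{proof}
We use the lower bound of Goldreich and Ron~\cite{GR}. For infinitely many $m$, it takes $\Omega(\sqrt m)$ queries to distinguish cubic multigraphs on $m$ nodes with edge expansion $\Omega(1)$ from disjoint unions of two cubic multigraphs on $m/2$ nodes.

Replace each node by a clique on $3(d+1)$ vertices, divided into three sockets, and replace each edge by a joint. Take $k$ disjoint copies of the result. A query to this graph is answered with $O(1)$ queries to the multigraph.

In the first case, one cell from each clique forms an $O(1)$-dense set in the dual graph of a copy. Lemmas~\ref{lem:dense}(c) and~\ref{lem:dual} show that the graph is $(k,\psi_0,0)$-clusterable for some constant $\psi_0$. In the second case there are $2k$ parts of equal order, so the graph is $\epsilon$-far by Lemma~\ref{lem:edits}. \qed
\end{proof}

\section{Algorithm of Testing Higher-order Clusterability}\label{sec:alg}
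\subsection{Design of the clique-component tester}
By Lemma~\ref{lem:few}, the dual graph of a clusterable graph has few components. We will prove an approximate converse: if the dual graph has few components, then a few edits make $G$ a single cluster. The tester therefore only has to look for small components of $D(G)$. Its parameter $\delta$ is a small constant multiple of $\epsilon$.

\begin{algorithm}[ht]
\caption{Clique-component tester}\label{alg:main}
\KwIn{Neighbor oracle of $G$, dimension $d$, parameter $\delta$}
\KwOut{\textbf{Accept} or \textbf{Reject}}
$R_0\gets\lceil2M/\delta\rceil$\;
\For{$\lceil4M/\delta\rceil$ rounds}{
Choose $v\in V$ and $j\in[M]$ uniformly at random\;
\If{$v$ is the smallest vertex of at least $j$ cells}{
Let $T$ be the $j$th such cell\;
Draw $R\in[R_0]$ with $\Pr[R\ge i]=1/i$ for all $i\in[R_0]$\;
Search $D(G)$ from $T$ until its component is exhausted or $R+1$ cells are found\;
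\lIf{the component has at most $R$ cells}{return \textbf{Reject}}
}}
Return \textbf{Accept}\;
\end{algorithm}

To obtain a worst-case time bound, the algorithm stops and accepts as soon as the sum of the drawn values $R$ exceeds $10\lceil4M/\delta\rceil(1+\ln R_0)$.

\subsection{Repairing a graph with few components}
The repair chooses a dense set of cells and links them along an expander. Each link passes through a distant third cell, which keeps all newly created cells under control.

\begin{lemma}\label{lem:link}
There is a constant $q_0$ such that the following holds. Let $Q$ be $L$-dense in $D(G)$, with $L\ge1$ and $|Q|\ge q_0$. Then $O(|Q|)$ edge insertions make $G$ $(1,\Omega(1/L),0)$-clusterable. Each vertex gains at most $7(d+1)$ edges per cell of $Q$ that contains it. (See Appendix~\ref{app:link}.)
\end{lemma}

To keep the degree bound, we need a dense set of cells whose vertices have low degree. Deleting edges lowers degrees, but it can also disconnect the dual graph. For triangles, the next lemma overcomes this using a supply of isolated vertices, and the lemma after it creates that supply.

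\begin{lemma}\label{lem:ports}
Let $d=2$ and $\Delta\ge4$. There is a constant $K_0$ such that the following holds. Let $Q$ be $L$-dense in $D(G)$ with $L\ge1$, and let $G$ have at least $K_0|Q|$ isolated vertices. Then $O(|Q|)$ edits give a graph of degree at most $\Delta$ with an $O(L)$-dense set of $O(|Q|)$ vertex-disjoint triangles, all of whose vertices have degree at most $4$. (See Appendix~\ref{app:ports}.)
\end{lemma}

\begin{lemma}\label{lem:spare}
Let $d=2$ and $K\ge1$, and let $\delta>0$ be small enough in terms of $K$ and $\Delta$. Suppose $n\ge\delta^{-2}$ and $\comp(G)\le\delta n$. Then $O(K\delta n)$ edits give a graph $G'$ of degree at most $\Delta$ with at least $K\delta n$ isolated vertices and $\comp(G')\le(M+1)\delta n$. (See Appendix~\ref{app:spare}.)
\end{lemma}

The bound on $\comp(G')$ does not depend on $K$. This is what allows the two lemmas to be combined.

\begin{theorem}[Repair]\label{thm:repair}
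There are constants $C\ge1$ and $\delta_0>0$ such that the following holds. If $0<\delta\le\delta_0$, $n\ge\delta^{-2}$ and $\comp(G)\le\delta n$, then at most $C\delta n$ edits make $G$ $(1,\delta/C,0)$-clusterable. The edited graph has degree at most $\Delta+7(d+1)M$. If $d=2$ and $\Delta\ge25$, it can be chosen with degree at most $\Delta$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:dense}(a) with $L=1/\delta$ gives an $O(1/\delta)$-dense set $Q$ of at most $(M+1)\delta n$ cells. If $|Q|\ge q_0$, apply Lemma~\ref{lem:link}. Otherwise, density applied to the set of all cells gives $N=O(1/\delta)=O(\delta n)$. In that case delete every edge that lies in a cell, isolate $d+1$ vertices, and make them a clique. The result has exactly one cell, and Lemma~\ref{lem:dual} applies.

Now let $d=2$ and $\Delta\ge25$. First apply Lemma~\ref{lem:spare} with $K=(2M+1)K_0$. In the new graph, Lemma~\ref{lem:dense}(a) gives an $O(1/\delta)$-dense set of at most $(2M+1)\delta n$ triangles, so there are enough isolated vertices for Lemma~\ref{lem:ports}. Let $Q$ be the set of triangles which that lemma produces, and finish as in the first paragraph. Lemma~\ref{lem:link} adds edges only at vertices of $Q$, whose degrees become at most $4+21\le\Delta$. Every step makes $O(\delta n)$ edits. \qed
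\end{proof}

\subsection{Correctness and Running Time Analysis}
Set $\delta=\epsilon\min\{\delta_0,1/C\}$, with the constants of Theorem~\ref{thm:repair}.

\begin{theorem}[Correctness]\label{thm:correct}
There is $c=c(d,\Delta)>0$ such that, for all $k\ge1$, $0<\epsilon\le1$ and $n\ge k/(c\epsilon)^2$, Algorithm~\ref{alg:main} with probability at least $2/3$
\begin{itemize}
\item accepts every graph that is $(k,\psi_{in},c\epsilon)$-clusterable for some $\psi_{in}>0$;
\item rejects every graph that is $\epsilon$-far from being $(1,c\epsilon,0)$-clusterable.
\end{itemize}
In particular, it is a tester in the sense of Definition~\ref{def:test} whenever $\psi^*\le c\epsilon$ and $\psi_{out}\le c\epsilon$. For $d=2$ and $\Delta\ge25$ this also holds in the degree-preserving model.
\end{theorem}
\begin{proof}
A round selects each cell with probability $1/(Mn)$. So a component with $a\le R_0$ cells causes rejection with probability $\frac{a}{Mn}\cdot\frac1a$. One round therefore rejects with probability $g/(Mn)$, where $g$ is the number of components with at most $R_0$ cells.

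In the first case, Lemma~\ref{lem:few} gives $g\le k+O(c\epsilon n)\le\delta n/100$ for small $c$. There are at most $5M/\delta$ rounds, so the algorithm rejects with probability at most $1/20$.

In the second case, take $c$ so small that $c\epsilon\le\delta/C$. Then $n\ge\delta^{-2}$ and $C\delta n\le\epsilon\Delta n$, so Theorem~\ref{thm:repair} implies $\comp(G)>\delta n$. At most $Mn/R_0\le\delta n/2$ components have more than $R_0$ cells, and hence $g\ge\delta n/2$. The probability that no round rejects is at most $e^{-2}$. Since $\mathbb E R\le1+\ln R_0$, Markov's inequality bounds the probability of an early stop by $1/10$. The total error is below $1/3$.

Finally, a $(1,c\epsilon,0)$-clusterable graph is $(k,\psi^*,\psi_{out})$-clusterable whenever $\psi^*\le c\epsilon$. So every graph that Definition~\ref{def:test} requires us to reject falls under the second case. \qed
\end{proof}

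\begin{theorem}[Running Time]\label{thm:time}
Algorithm~\ref{alg:main} uses $O(\epsilon^{-1}\log(2/\epsilon))$ queries and time in the worst case.
\end{theorem}
\begin{proof}
Listing the cells at a vertex, or the dual neighbors of a cell, takes $O(1)$ queries and time. A round thus costs $O(1+R)$. The stopping rule bounds the total by $O(\delta^{-1}\log(2/\delta))$. \qed
\end{proof}

For large $n$, both the external conductance and the rejection threshold analyzed in~\cite{LYL} are below $c\epsilon$. Algorithm~\ref{alg:main} therefore covers that regime in constant time. For the problem as originally stated, Theorems~\ref{thm:linear}, \ref{thm:correct} and~\ref{thm:time} give a dichotomy.

\begin{corollary}
For $d\ge1$ and $\Delta\ge\Delta_0(d)$ there are $c,\psi_0>0$ such that the following holds. Fix $k$, $\epsilon$ and $\psi^*=\psi_{in}\le\psi_0$, and let $\psi_{out}\le c\epsilon$. If $\psi_{in}\le c\epsilon$, then $O(\epsilon^{-1}\log(2/\epsilon))$ queries suffice for all large $n$. If $\psi_{in}\ge\epsilon/c$, then $\Omega(n)$ queries are necessary for infinitely many $n$, which matches the cost of reading the whole graph.
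\end{corollary}

\begin{remark}\label{rem:outliers}
Suppose that clusterable graphs are required to have no outliers. The lower bounds are unaffected, since their graphs have none. Let the tester also inspect $O(1/\delta)$ random vertices and reject if it finds an outlier at one of them. For soundness we may then assume that $G$ has $O(\delta n)$ outliers. This remains true just before Lemma~\ref{lem:link} is applied, so at that point $N=\Omega(n)$ and $|Q|=\Omega(\delta n)$.

Delete the outlier edges, and share the isolated vertices evenly among the cells of $Q$. Append each cell's $O(1)$ new vertices to its vertex list, and join each new vertex to its $d$ predecessors. The set $Q$ stays $O(1/\delta)$-dense by Lemma~\ref{lem:dense}(b). For the triangles $(u_1,u_2,u_3)$ of Appendix~\ref{app:ports}, all degrees involved stay at most $4$. Linking creates no outliers, so Theorem~\ref{thm:correct} still holds.
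\end{remark}

\begin{remark}
For ordinary graphs with $\Delta\ge4$, a degree-preserving repair is simpler. If $G$ has at most $\delta n$ connected components, apply Lemma~\ref{lem:dense}(a) to $G$ itself with $L=1/\delta$. In a spanning tree of each set, pick a vertex of tree degree at most one and delete its edges outside that tree. Put an expander of degree at most $3$ on the picked vertices. By Lemma~\ref{lem:dense}(c), these $O(\delta n)$ edits give edge expansion $\Omega(\delta)$. For small $\epsilon$, counting components therefore also solves the testing problems of~\cite[Theorem 1.2]{CPS} and~\cite[Theorem 2]{CKKMP}, whose thresholds are $O(\epsilon^2)$. It does not solve the harder cut-detection problem that those algorithms also handle.
\end{remark}

\section{Summary and Future Work}\label{sec:sum}
In every dimension, higher-order clusterability is testable in constant time up to a rejection threshold of order $\epsilon$, and no further. Beyond that threshold, the problem without a conductance gap needs linearly many queries.

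Two questions are left open. For $d\ge3$ our repair may exceed the input's degree bound, and we do not prove soundness in the degree-preserving model. We also do not determine the complexity in the intermediate range $\epsilon\ll\psi^*\ll\psi_{in}$, where Theorem~\ref{thm:sqrt} gives only a lower bound.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:few}}\label{app:few}
A cell that meets two clusters contains an edge between them. Summing~\eqref{eq:out} for $r=0$ over all clusters shows that there are at most $\binom{d+1}{2}\psi_{out}N$ such cells. Adjacent cells share a vertex, so a component of $D(G)$ with no such cell lies inside one cluster.

Suppose two components lie inside the same cluster $P_i$. Their sets of $(d-1)$-faces are disjoint subsets of $C=X_{d-1}(G[P_i])$ of positive weight. The lighter set $S$ has $w(S)\le w(C)/2$. Every cell containing a face of $S$ belongs to the corresponding component, so $\F(S,C\setminus S)=\emptyset$. This contradicts~\eqref{eq:in}. Hence at most $k$ components lie inside clusters. \qed

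\subsection{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
Color the $r$-faces, where $r<d$. Suppose $a$ cells are entirely red, $a'$ are entirely blue and $x$ are mixed. Adjacent cells share an $r$-face, so every dual edge leaving the red cells ends at a mixed cell. Hence $\eta\min\{a,a'\}=O(x)$, and
\[
\min\{w(\mathrm{red}),w(\mathrm{blue})\}\le\min\{a,a'\}+x=O(x/\eta).
\]
The total cost is at least $\theta x$, which proves~\eqref{eq:in}. For a single cluster, both sides of~\eqref{eq:out} are zero. \qed

\subsection{Proof of Lemma~\ref{lem:dense}}\label{app:dense}
(a) Root a spanning tree in each component. Repeatedly remove a minimal subtree that consists of a node and all its remaining descendants and has at least $L$ nodes. It has $O(L)$ nodes because the degree is bounded. At most one smaller connected set is left per component.

A set of this partition that meets $S$ either lies in $S$, and so contributes a chosen node to $S$, or contains an edge of $\partial S$. This proves density.

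(b) Let $Y$ be the set of special nodes, let $S\subseteq V(H')$, and put $S_0=S\cap V(H)$. Then
\[
|S\setminus S_0|\le|S\cap Y|,\qquad |S_0\cap Q|+|\partial_HS_0|\le|\partial_{H'}S|+O(|S\cap Y|).
\]
A short path from a node of $S\cap Y$ to $Q'$ either ends in $S\cap Q'$ or uses an edge of $\partial_{H'}S$. By the degree bound, $|S\cap Y|=O(|S\cap Q'|+|\partial_{H'}S|)$. Now apply the density of $Q$ to $S_0$.

(c) Replacing $S$ by its complement if necessary, assume $|S\cap Q|\le|Q|/2$. Then $\Omega(|S\cap Q|)$ edges of $J$ leave $S\cap Q$. Each has an edge of $\partial_HS$ within distance $O(1)$ of its ends, so $|S\cap Q|=O(|\partial_HS|)$. Density gives $|S|=O(L|\partial_HS|)$. \qed

\subsection{Proof of Lemma~\ref{lem:base}}\label{app:base}
Choose the $t\ge64$ permutations independently and uniformly.

(a) For a set $S$ of $s\le m$ literals, let $j_z$ be the number of neighbors of the center $z$ in $S$, and put
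\[
\gamma(S)=\sum_z\min\{j_z,4-j_z\}.
\]
Every node set $W$ with literal set $S$ has $|\partial W|\ge\gamma(S)$. Put $\sigma_0=2^{-72}$.

\emph{Small sets.} Fix $U\subseteq[m]$ of size $u\le\sigma_0m$. Call a block \emph{crowded} if it has at least two variables in $U$. In each permutation, reveal one at a time the block of an element of $U$ not yet covered. This takes at most $tu$ steps in total, and each step reveals a crowded block with conditional probability at most $6u/m$. So the probability that some such $U$ has more than $tu/32$ crowded blocks is at most
\[
\sum_{1\le u\le\sigma_0m}\Big(\frac{em}{u}\Big)^u2^{tu}\Big(\frac{6u}{m}\Big)^{tu/32}
\le\sum_{1\le u\le\sigma_0m}\Big(36e\,2^{64}\,\frac um\Big)^u=o(1).
\]
Outside this event, let $s\le\sigma_0m$ and let $U$ be the set of variables of $S$. A block accounts for $32$ edges of $\Gamma_b$. So at most $ts$ of the $4ts$ edges at $S$ belong to crowded blocks. Each remaining edge ends at a center with $j_z=1$. Thus $\gamma(S)\ge3ts$.

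\emph{Large sets.} Fix $S$ with $\sigma_0m\le s\le m$, and put $\sigma=s/(2m)\le1/2$. When $b$ is uniform, the neighbors of a random center have four distinct uniform variables and four independent uniform bits. Therefore
\begin{align*}
\mathbb E\gamma(S)&=2tm\big(4\sigma(1-\sigma)^3+12\sigma^2(1-\sigma)^2+4\sigma^3(1-\sigma)\big)\pm O(t)\\
&=4ts(1-2\sigma^2+\sigma^3)\pm O(t)\ \ge\ 2.5\,ts-O(t),
\end{align*}
since $1-2\sigma^2+\sigma^3\ge5/8$ on $[0,1/2]$.

A transposition in one permutation, or a flip of one bit, changes $\gamma(S)$ by at most $32$. Expose the permutations entry by entry, and then the bits. The resulting martingale has $5tm/4$ steps with differences at most $32$. By Azuma's inequality,
\[
\Pr\big[\gamma(S)<\mathbb E\gamma(S)-0.04\,t\sigma_0m\big]\le e^{-\Omega(tm)},
\]
with an absolute constant in the exponent. Fix $t$ so large that this is at most $8^{-m}$. A union bound over at most $4^m$ sets gives $\gamma(S)\ge2.45\,ts$ for all large sets, with probability $1-o(1)$.

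By Markov's inequality, (a) holds for a $1-o(1)$ fraction of the choices of permutations.

(b) Let $S=\{(i,\xi_i):i\in[m]\}$. At every center, $\sum_{j=1}^4(a_j+\xi_{i_j})$ is odd, so $j_z\in\{1,3\}$. Let $W$ consist of $S$ and the centers with $j_z=3$. Each of the $2tm$ centers has exactly one edge in $\partial W$.

(c) If the indicator vectors of $j$ blocks sum to zero modulo $2$, these blocks cover at most $2j$ variables. For $\rho=1/(50t)$, the probability that this happens for some $1\le j\le\rho m$ is at most
\[
\sum_{1\le j\le\rho m}\binom{tm/4}{j}\binom{m}{2j}\Big(\frac{2j}{m}\Big)^{4j}
\le\sum_{1\le j\le\rho m}\Big(\frac{e^3tj}{m}\Big)^j=o(1).
\]
Linearly independent parities of a uniform $\xi$ are independent and uniform. So some choice of permutations satisfies (a), (b) and (c) together. \qed

\subsection{Proof of Lemma~\ref{lem:yes}}\label{app:yes}
Fix $r<d$ and a coloring of the $r$-faces of $H_b$.

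We first show that the cells of a mixed band cost at least $10\kappa t$ in total. Every face of a band lies in a \emph{window} of $\beta+1$ consecutive vertices, and consecutive windows share an $r$-face. So some window is a mixed clique. It contains a red face $\tau\cup\{u\}$ and a blue face $\tau\cup\{v\}$. For each of its $\beta-r-1\ge\beta-d$ other vertices $z$, one of $\tau\cup\{u,z\}$ and $\tau\cup\{v,z\}$ is mixed. These faces are distinct, so the band costs at least $(\beta-d)\theta\ge10\kappa t$.

Let $W$ be the set of nodes of $\Gamma_b$ whose bands are entirely red. After exchanging the colors if necessary, $W$ contains $s\le m$ literals. Let $q$ be the number of mixed bands, and let $x$ be the number of joints between a red band and a blue band. Let $y$ be the number of joints between two blue bands that contain a red face. Each of these $y$ joints has a mixed proper cell. Hence
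\begin{equation}\label{eq:cost}
\text{total cost}\ \ge\ \kappa x+10\kappa tq+\theta y.
\end{equation}

By assumption, $2.45\,ts\le|\partial W|\le x+4tq$. Each center in $W$ is adjacent to a literal in $W$ or is incident to an edge of $\partial W$. So $|W|=O(x+q)$.

A cell with a red face lies in a red or mixed band, in a joint attached to such a band, or in one of the $y$ joints. Joints and center bands have $O(1)$ cells each. Thus, with constants that depend only on $d$,
\[
w(\mathrm{red})\le\Lambda(s+q)+O(x+q+y)\le\Lambda\Big(\frac{x}{2.45\,t}+3q\Big)+O(x+q+y).
\]
By~\eqref{eq:tune},
\[
\psi\,w(\mathrm{red})\le\frac{2.4}{2.45}\,\kappa x+7.2\,\kappa tq+O\big(\psi(x+q+y)\big).
\]
For small $\psi$ this is at most the right side of~\eqref{eq:cost}. So the total cost is at least $\psi\min\{w(\mathrm{red}),w(\mathrm{blue})\}$, as required. \qed

\subsection{Proof of Lemma~\ref{lem:edits}}\label{app:edits}
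Let $G'$ differ from $G$ in at most $\epsilon\Delta n$ edges and have a $(k,\psi^*,\psi_{out})$-cluster $P_1,\dots,P_h$. Primes refer to $G'$. Call a vertex \emph{dirty} if it is an end of an edited edge or a $G$-neighbor of one, and \emph{clean} otherwise. There are $O(\epsilon n)$ dirty vertices. The faces through a clean vertex, and their weights, are the same in $G$ and $G'$.

Let $U$ be a part with $z$ dirty vertices. For a set $S$ of $r$-faces of $U$, let $S^\circ$ consist of its faces with only clean vertices. Every face in $\F'(S^\circ,X_r'\setminus S^\circ)$ is a face of $U$ with unchanged weight. It either contains a dirty vertex or lies in $\F(S,X_r\setminus S)$. Hence
\begin{equation}\label{eq:clean}
w'(\F'(S^\circ,X_r'\setminus S^\circ))\le w(\F(S,X_r\setminus S))+O(z).
\end{equation}

Let $U^\circ$ be the set of clean vertices of $U$. Say that $U$ \emph{dominates} $P_i$ if $w'(U^\circ\cap P_i)>w'(P_i)/2$. No cluster is dominated by two parts. Apply~\eqref{eq:in} with $r=0$ to $U^\circ\cap P_i$, for every cluster that $U$ does not dominate. The resulting sets of cut edges are disjoint, and no edge of $G$ leaves $U$. So~\eqref{eq:clean} gives
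\[
\psi^*\sum_{P_i\text{ not dominated by }U}w'(U^\circ\cap P_i)=O(z).
\]
Every clean vertex has weight at least $1/(d+1)$. Therefore all but $O(z/\psi^*)$ vertices of $U$ are clean and lie in clusters that $U$ dominates.

By Markov's inequality, at least $0.9p$ parts have $z=O(\epsilon n/p)$. When $\epsilon/\psi^*$ is small, each of them dominates some cluster. Thus $0.9p\le k$, and so $p<2k$.

If $p=k$, one of these parts $U$ dominates exactly one cluster $P$, because $2\cdot0.9k>k$. Color the $r$-faces of $U$. Let $S_1$ and $S_2$ be the sets of red and blue faces whose vertices are all clean and in $P$. Each has weight at least
\[
\min\{w(\mathrm{red}),w(\mathrm{blue})\}-O(z/\psi^*).
\]
They are disjoint subsets of $C=X_r(G'[P])$, so~\eqref{eq:in} applies to the lighter one. By~\eqref{eq:clean}, its boundary within $C$ weighs at most the total cost of the coloring plus $O(z)$. The claim follows from $z=O(\epsilon n/k)$. \qed

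\subsection{Proof of Lemma~\ref{lem:link}}\label{app:link}
Fix a graph $J$ on $Q$ with degree at most $3$ and edge expansion $\Omega(1)$. Process its edges $TT'$ one at a time. Choose a \emph{hub} $A\in Q$ that has been a hub at most once so far and whose vertices are at distance at least $3$ from $T\cup T'$ in the current graph. Insert all edges between $A$ and $T\cup T'$.

A cell is an end of at most three edges of $J$ and is a hub at most twice. This gives the stated bound on degrees, so all degrees remain $O(1)$. At any time, at most $3|Q|/4$ cells have been hubs twice, and only $O(1)$ cells are too close to $T\cup T'$. A hub therefore exists if $q_0$ is large.

A cell created in this step contains a new edge. The ends of that edge had no common neighbor before the step, so the cell lies inside $A\cup T\cup T'$. In any cell inside $A\cup T\cup T'$, we can exchange the vertices outside $A$ for vertices of $A$, one at a time. This gives a dual path of length at most $d+1$ to $A$. Later insertions preserve such paths.

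In the final graph, every new cell is therefore within dual distance $d+1$ of $Q$, and $J$-adjacent cells are within dual distance $2d+2$ of each other. By Lemma~\ref{lem:dense}(b), $Q$ is still $O(L)$-dense. By Lemma~\ref{lem:dense}(c), the dual graph has edge expansion $\Omega(1/L)$. Lemma~\ref{lem:dual} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:ports}}\label{app:ports}
The \emph{link} of a vertex is the graph induced on its neighbors. The following operation is used here and in the next proof.

\medskip\noindent\emph{Moving a link component.}
Let $A$ be a connected component of the link of $u$, and let $u'$ be at distance at least $4$ from $u$. To \emph{move} $A$ to $u'$, replace each edge $ua$ with $a\in A$ by $u'a$.

A triangle on $ua$ has its third vertex in $A$, because $A$ is a component. After the move, a triangle on $u'a$ also has its third vertex in $A$, because of the distance condition. So edges and triangles before and after the move correspond bijectively, with incidence preserved. In particular, the dual graph and the links of all vertices other than $u$ and $u'$ are unchanged up to isomorphism. We identify corresponding edges and triangles.

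To \emph{split} $u$, move all but one of its link components to distinct isolated vertices. These vertices and $u$ itself are the \emph{copies} of $u$. Each copy has a connected or empty link, and later splits preserve this.

\medskip\noindent\emph{Making room.}
Perform three steps.
\begin{enumerate}
\item Split every vertex of every triangle of $Q$. Call the result $G_0$, and let $Z$ be the set of vertices of the triangles of $Q$ in $G_0$. The link of each $v\in Z$ is connected and contains another vertex of $Z$.
\item Delete all edges at $Z$. Call the result $G_1$. All triangles of $Q$ are destroyed.
\item Split every vertex outside $Z$ that lost an edge in step 2. Call the result $G_2$.
\end{enumerate}
Call an edge $xy$ of $G_2$ \emph{open} if it lies in a triangle, both ends are copies from step 3, $\deg x\le\Delta-1$ and $\deg y\le\Delta-2$.

We claim that if a surviving triangle $T$ was adjacent in $D(G_0)$ to a destroyed one, then $T$ is within distance $O(1)$ in $D(G_2)$ of a triangle with an open edge.

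Write the destroyed triangle as $vx_0x_1$, with $x_0x_1\subset T$ and $v\in Z$. In the $G_0$-link of $v$, take a shortest path from $\{x_0,x_1\}$ to $Z$. We may assume that it is $x_1,x_2,\dots,x_j$. Then $x_0,\dots,x_j$ are distinct, only $x_j$ lies in $Z$, and $2\le j<\Delta$.

Let $i\ge1$ be least such that $x_{i+1}$ is not in the component of $x_{i-1}$ in the $G_1$-link of $x_i$. Such an $i\le j-1$ exists, since $x_j$ is isolated in $G_1$. For each $1\le l<i$, the link of $x_l$ has a path from $x_{l-1}$ to $x_{l+1}$. This gives a dual path of length at most $\Delta$ from any triangle on $x_{l-1}x_l$ to a triangle on $x_lx_{l+1}$. Hence $x_{i-1}x_i$ lies in a triangle of $G_1$ within dual distance $\Delta^2$ of $T$.

In $G_2$ this edge joins a copy of $x_{i-1}$ to a copy of $x_i$. The first copy lacks the edge $x_{i-1}v$. The second lacks both $x_iv$ and $x_ix_{i+1}$. So the edge is open, which proves the claim.

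\medskip\noindent\emph{Attaching new triangles.}
Choose a maximal matching of open edges. Every open edge shares an end with a matching edge, and that end has a connected link. So triangles on these two edges are at dual distance $O(1)$.

For each matching edge $xy$, where $\deg y\le\Delta-2$, take three isolated vertices $u_1,u_2,u_3$ and insert
\[
xu_1,\quad yu_1,\quad yu_2,\quad u_1u_2,\quad u_1u_3,\quad u_2u_3.
\]
The new triangles are exactly $xyu_1$, $yu_1u_2$ and $u_1u_2u_3$. The degrees of $x$ and $y$ stay at most $\Delta$, and $u_1,u_2,u_3$ have degrees $4,3,2$.

Let $Q'$ be the set of triangles $u_1u_2u_3$. Apply Lemma~\ref{lem:dense}(b) to $D(G_0)$ and the final dual graph. The special nodes are the new triangles and the surviving neighbors of destroyed triangles. All of them are within distance $O(1)$ of $Q'$, so $Q'$ is $O(L)$-dense. The construction makes $O(|Q|)$ edits and uses $O(|Q|)$ isolated vertices, which determines $K_0$. \qed

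\subsection{Proof of Lemma~\ref{lem:spare}}\label{app:spare}
Put $q=\lceil K\delta n\rceil$, so that $q\ge1/\delta$. If at least $n/2$ vertices lie in no triangle, isolate $q$ of them. This does not change the dual graph, and we are done.

Otherwise, let $f(v)$ be the order of the largest component of the link of $v$, with $f(v)=0$ for isolated $v$. Let $s\ge2$ be a median value of $f$. At least $n/2$ vertices have $f(v)\ge s$, and at least $n/2$ have $f(v)\le s$. We will free $s$ units of degree at some vertices of the first kind and use it to empty vertices of the second kind.

\medskip\noindent\emph{Freeing degree.}
Choose an independent set $I$ of at least $n/(2\Delta+2)$ vertices with $f(v)\ge s$. For $v\in I$, let $A_v$ be a largest component of its link. Let $B_v$ be the set of triangles formed by $v$ and an edge inside $A_v$. The sets $B_v$ are nonempty, connected in $D(G)$ and pairwise disjoint, and each has size $O(1)$.

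Contract each $B_v$ in $D(G)$, apply Lemma~\ref{lem:dense}(a) with $L=1/\delta$, and undo the contractions. This partitions the triangles into at most $(M+1)\delta n$ connected \emph{chunks} of size $O(1/\delta)$, with each $B_v$ inside one chunk.

Order the chunks by decreasing ratio of the number of sets $B_v$ to the number of triangles. Select the shortest initial segment that contains at least $(\Delta+1)q$ sets $B_v$. It exists for small $\delta$, and it contains $O(q)$ such sets. Its ratio is at least the overall ratio $|I|/N=\Omega(1)$, so its union $Y$ has $O(q)$ triangles. Call $v\in I$ a \emph{host} if $B_v\subseteq Y$.

For each host $v$, delete the edges from $v$ to $A_v$. This destroys exactly the triangles of $B_v$ and leaves $\deg v\le\Delta-s$. Next, for every component of the new dual graph that lies inside $Y$, delete all edges of its triangles. Triangles with a common edge are in the same component, so no other triangle is destroyed.

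We have made $O(q)$ edits, and all unselected chunks are intact. Every remaining component contains a triangle outside $Y$, and hence a whole unselected chunk. So at most $(M+1)\delta n$ components remain.

\medskip\noindent\emph{Emptying vertices.}
Choose $q$ vertices $u$ that are not hosts and have $f(u)\le s$. This is possible for small $\delta$, as there are only $O(q)$ hosts. Deletions do not enlarge link components, so each such $u$ has at most $\Delta$ link components, each of order at most $s$.

Move these components one at a time, each to a previously unused host at current distance at least $4$ from $u$. At least $q$ hosts are always unused. For small $\delta$, $q\ge1/\delta$ exceeds the size of any ball of radius $3$, so a suitable host exists. A host receives at most $s$ edges, and its degree stays at most $\Delta$.

By Appendix~\ref{app:ports}, each move preserves the dual graph and the links of all other vertices up to isomorphism. After $O(q)$ further edits, the $q$ chosen vertices are isolated. \qed

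\end{document}
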